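# Memory–Probe Tradeoffs for a Noisy Binary Mechanism: Constant-Factor Frontiers and an Unbounded Adaptive Gain with at Least Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Classification:** theoretical paper with complete proofs. The prior is uniform and the noise level is fixed. The clock and read-only tables are not charged as memory.

## Abstract

A controller makes $N$ noisy probes of $d$ independent fair bits, holds at most $s$ bits between probes, and finally retains $b$ bits. It then predicts a uniformly chosen coordinate, with error $1/2-A/(2d)$. Put $n=\min(d,N)$. We determine the best score $A$ up to constant factors for a fixed flip probability $0<p<1/2$, a free clock, $1\le b\le\min(s,n)$, and $s\ge\gamma\log_2 n$ with $\gamma>0$ fixed. Adaptive probing gives $A^2\asymp nb$, as if working memory were unlimited. A schedule fixed in advance, with arbitrary order and repetition, gives

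$$A^2\asymp\sum_{i=1}^{b}\min\Big\{d,\ \frac{N}{1+(i+\frac12\log_2 n-s)_+}\Big\}.$$

For $s\ge\gamma\log_2d$, computing the majority of the hidden bits with a fixed average error at most $1/10$ takes $\Theta(d)$ adaptive probes, but $\Theta\big(d(1+(\frac12\log_2d-s)_+)\big)$ fixed probes. Limited memory thus creates an adaptivity gap of order $\log d$ in a problem that otherwise has at most a constant gap. The converse bounds the number of weakly biased sources that a small program can identify. The adaptive construction computes a rounded sum exactly, with very high probability, using a constant expected number of noisy probes per coordinate.

## 1 The question and what is already known

Storing a prediction and computing it can require different amounts of memory. Theory [14] studies this for a controller that probes hidden bits through noise and later answers a coordinate query. For three coordinates, that note proves a penalty for limiting peak states (Theorem 9.1) and a gain of $1/125$ from adaptive probing (Proposition 11.3). It leaves a scalable joint frontier open (Sections 7 and 12).

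We determine the frontier between probes, peak bits and terminal bits, up to constant factors in the advantage over guessing. We assume fixed positive noise and at least $\gamma\log_2 n$ peak bits, where $n$ is the smaller of the dimension and the probe budget.

The answer connects the two effects in [14]. Under a fixed schedule, computing a retained bit efficiently takes about $\frac12\log_2 n$ free bits of workspace. Each missing bit costs a constant number of extra probes per coordinate. Adaptive probing removes this surcharge up to a constant factor. Theorem 7.1 proves this for majority, and Theorem 8.1 gives the full frontier. Theorem 9.1 finds the leading constant when each port is read once, in a low-rate range.

Without a workspace limit, the task is random access coding [1] of a remotely observed source [10]. With a workspace limit and no noise, the nearest results concern the coin problem. Braverman, Garg and Woodruff [3] prove that approximating the majority of $d$ random bits in one pass takes $\Omega(\log d)$ bits. Braverman, Garg and Zamir [4] show that the width needed to detect a coin's bias changes from logarithmic to polynomial at bias $d^{-1/3}$. Braverman et al. [2] prove an $\Omega((\log d)/k)$ bound for $k$ passes in the same order. Our converse allows every fixed order and every pattern of repetition, and it locates the threshold at $\frac12\log_2d$ bits. It depends on the noise being positive.

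Wu, Wang and Deng [15] separate working memory from answer storage, up to constants, for streaming Gaussian mean estimation. They also reuse one workspace across groups of coordinates, as we do in Section 8. Their learner receives a fresh whole vector at each step and does not select probes.

With unlimited memory, worst-case majority takes $\Theta(d\log d)$ noisy queries [6], with the constant determined in [7]. For worst-case OR, adaptive querying saves a logarithmic factor [6, 11]. Our gap has a different cause, since $O(d)$ fixed probes approximate majority on random inputs when memory is plentiful.

## 2 Operational contract and charged resources

Fix $0<p<1/2$. The mechanism $\Theta$ is uniform on $\{-1,1\}^d$. A probe of port $j$ returns $\Theta_j$, flipped with probability $p$ independently of everything else.

A controller has states $S_t\in[2^s]$, with $S_0$ fixed. At step $t=1,\dots,N$ it probes port $a_t(S_{t-1})$, receives $Y_t$, and moves to $S_t=f_t(S_{t-1},Y_t)$. It finally keeps $Z=e(S_N)\in[B]$, where $B=2^b$ and $1\le b\le s$. It answers a query for coordinate $j$ with $h_j(Z)\in\{-1,1\}$. This is the table model of [14, Section 10], written with signs.

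The controller is *fixed* if every $a_t$ is constant. An *adaptive* controller has no such restriction.

| Resource | Contract |
|---|---|
| Probes | Exactly $N$. A reading may be ignored. |
| Peak memory | At most $2^s$ states between any two probes. |
| Terminal memory | At most $2^b$ states when the query arrives. |
| Clock and tables | Free. Corollary 7.2 also counts clock-tagged states. |
| Randomness | None. Randomly chosen tables can be fixed by averaging. |

Table 1: Any position that depends on earlier readings must be held in the state.

For $J\subseteq[d]$ define

$$A_J=\mathbb E\sum_{j\in J}h_j(Z)\Theta_j,\qquad A=A_{[d]}.$$

The error on a uniform query is $1/2-A/(2d)$. Write $A_{\rm fix}$ and $A_{\rm ad}$ for the optimal scores.

Throughout, $\log$ has base two, $x_+=\max(x,0)$, and

$$n=\min(d,N),\qquad \sigma=s-\tfrac12\log n,\qquad \ell=\ln(1+B)\le 2b.$$

Implied constants depend only on the parameters declared fixed in each statement.

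## 3 How many weak biases a small program can identify

A *read-once program* is a layered deterministic machine that reads signs $x_1,\dots,x_T$ in order. Its size is the number of nodes before the last layer. A distribution on the signs is *$\beta$-biased* if $|\mathbb E[x_t\mid x_1,\dots,x_{t-1}]|\le\beta$ always. These are Santha–Vazirani sources, studied for branching programs in [5].

Following the acceptance probabilities of nodes is the approach of [4], where the exponent $1/3$ also appears. We need an inequality that treats all outputs together.

**Lemma 3.1** (Identification bound). *Let a read-once program of size at most $M$ have output $Z\in[B]$. For any $\beta$-biased distributions $Q_1,\dots,Q_B$,*

$$\sum_{z=1}^B Q_z(Z=z)\le\big(1+4\beta(\ell M)^{1/3}\big)^3. \tag{1}$$

*Proof.* Fix $z$. Let $P_z(v)$ be the probability of output $z$ from node $v$ when the remaining signs are uniform. The two successors of $v$ have values $P_z(v)\pm\xi_z(v)$, where $|\xi_z(v)|\le P_z(v)$.

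Run the program under $Q_z$. Let $\mu_z(v)$ be the probability of visiting $v$, and let $X_t$ be the value of $P_z$ after $t$ steps. Put

$$D_z=\beta\sum_v\mu_z(v)|\xi_z(v)|,\qquad R_z=X_0+D_z.$$

The drift at $v$ has magnitude at most $\beta|\xi_z(v)|$. Hence $Q_z(Z=z)=\mathbb EX_T\le R_z$. We bound two further sums by $R_z$.

First, let $\phi(x)=(x+1/B)\ln(1+Bx)-x$. On $[0,1]$ we have $0\le\phi'\le\ell$, $0\le\phi(x)\le\ell x$, and $\phi''(x)=1/(x+1/B)$. A step from $v$ stays in $[0,2P_z(v)]$. By Taylor's theorem, its expected effect on $\phi$ is at least

$$-\ell\beta|\xi_z(v)|+\frac{\xi_z(v)^2}{4(P_z(v)+1/B)}.$$

Summing along the run gives

$$\sum_v\frac{\mu_z(v)\xi_z(v)^2}{P_z(v)+1/B}\le4\ell(\mathbb EX_T+D_z)\le8\ell R_z. \tag{2}$$

Second, take an independent run $X'_t$ under $Q_z$, and condition on the current nodes $v,v'$. By Jensen's inequality, the expected increase of $|X_t-X'_t|$ is at least $-\beta|\xi_z(v)|-\beta|\xi_z(v')|$.

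If $v=v'$, let $\epsilon$ be the conditional mean of the next sign. The expected increase is then exactly $(1-\epsilon^2)|\xi_z(v)|$, which is at least $|\xi_z(v)|-2\beta|\xi_z(v)|$. Both runs visit $v$ with probability $\mu_z(v)^2$, so

$$\sum_v\mu_z(v)^2|\xi_z(v)|\le\mathbb E|X_T-X_T'|+2D_z\le4R_z. \tag{3}$$

Now put $R=\sum_zR_z$. Since $\sum_zP_z(v)=1$ at every node,

$$R=1+\sum_zD_z,\qquad \sum_{z,v}(P_z(v)+1/B)\le2M.$$

The summands of (2), of (3), and of this last sum have product $(\mu_z(v)|\xi_z(v)|)^3$. Hölder's inequality over the pairs $(z,v)$ gives

$$R-1\le\beta\,(8\ell R\cdot4R\cdot2M)^{1/3}=4\beta(\ell M)^{1/3}R^{2/3}.$$

Divide by $R^{2/3}$ and use $R\ge1$ to obtain $R^{1/3}\le1+4\beta(\ell M)^{1/3}$. □

## 4 Converses for adaptive and fixed schedules

In this section constants depend only on $p$.

**Proposition 4.1** (Bounds that ignore workspace; standard). *Every controller satisfies $|A_J|\le\sqrt{2|J|\ln B}$ and $|A|\le\sqrt{8N\ln B}$. In particular, $A_{\rm ad}^2\lesssim nb$.*

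*Proof.* If $B$ variables $V_z$ satisfy $\mathbb Ee^{\lambda V_z}\le e^{c\lambda^2/2}$ for all $\lambda$, their expected maximum is at most $\sqrt{2c\ln B}$. For the first bound take $V_z=\sum_{j\in J}h_j(z)\Theta_j$ and $c=|J|$.

For the second take $V_z=\langle h(z),\mathbb E[\Theta\mid Y_1,\dots,Y_N]\rangle$. The posterior given the readings is a product distribution, and each probe changes one factor. So $V_z$ is the endpoint of a martingale with $N$ increments bounded by $2$, and $c=4N$ works. Replacing $h$ by $-h$ gives the absolute values. □

A fixed controller may revisit a port, so it is not a read-once program in $\Theta$. The next proof turns it into one by revealing most readings. Revealing coordinates to simplify a noisy experiment is familiar from [6, 7]. Here we arrange that the revealed data have the same distribution under every tilt of the prior.

Call a reachable pair $(t,S_t)$ with $t<N$ a *tagged state*.

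**Proposition 4.2** (Lightly probed ports). *Consider a fixed controller, a real $K\ge1$, and a nonempty set $J$ of ports, each probed between $1$ and $K$ times. Let $M_J$ be the number of tagged states that probe $J$. Then*

$$|A_J|\le12p^{-K}(\ell M_J)^{1/3}. \tag{4}$$

*Moreover, for every real $m\ge|J|$,*

$$A_J^2\le25\,m\min\{b,\ln(1+\omega^2)\},\qquad \omega=4p^{-K}\big(K\ell\,2^s/\sqrt m\big)^{1/3}. \tag{5}$$

*Proof.* By symmetry assume $A_J\ge0$. For $\lambda>0$, let $\mathbb P^z$ be the experiment in which the coordinates of $\Theta$ are independent, with mean $h_j(z)\tanh\lambda$ for $j\in J$ and mean zero elsewhere. A change of measure gives

$$\mathbb E\exp\Big(\lambda\sum_{j\in J}h_j(Z)\Theta_j\Big)=(\cosh\lambda)^{|J|}\sum_z\mathbb P^z(Z=z).$$

By Jensen's inequality,

$$\lambda A_J\le\frac{|J|\lambda^2}2+\ln\sum_z\mathbb P^z(Z=z). \tag{6}$$

Suppose that $\beta=\lambda p^{-K}\le1$. Because the schedule is fixed, the reading vectors of different ports are independent. Take a port of $J$ with $k$ readings. Let $\pi$ and $\pi^z$ be the distributions of its reading vector in the original and tilted experiments. For every $y\in\{-1,1\}^k$,

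$$\pi(y)\ge p^k,\qquad|\pi^z(y)-\pi(y)|\le\lambda.$$

Let $U$ be uniform on $\{-1,1\}^k$ and put $\delta=(2p)^k$. There is then a distribution $\rho$, not depending on $z$, with

$$\pi=\delta U+(1-\delta)\rho,\qquad\pi^z=\delta U^z+(1-\delta)\rho,\qquad U^z=U+\frac{\pi^z-\pi}{\delta}.$$

The density of $U^z$ relative to $U$ lies in $[1-\beta,1+\beta]$. Consequently each sign under $U^z$ has conditional mean at most $\beta$ in magnitude, given the preceding signs.

Generate each reading vector in $J$ from this mixture, and call the port *blank* if the first component is used. Reveal the set of blank ports and the readings of all other ports. These data have the same distribution for every $z$.

Given the revealed data, the controller is a read-once program in the blank readings, of size at most $M_J$. Under $\mathbb P^z$ those readings are $\beta$-biased. Apply Lemma 3.1 and average over the revealed data. With (6), this gives

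$$\lambda A_J\le\frac{|J|\lambda^2}2+3\ln\big(1+4\lambda p^{-K}(\ell M_J)^{1/3}\big). \tag{7}$$

Dividing by $\lambda$ and letting $\lambda\to0$ proves (4).

For (5), use $M_J\le Km2^s$ and put $\lambda=u/\sqrt m$. We get

$$A_J\le\sqrt m\Big(\frac u2+\frac3u\ln(1+u\omega)\Big).$$

This also holds when $\lambda>p^K$: in that case $(1+u\omega)^3\ge2^s\ge B$, and the sum in (6) is at most $B$.

If $\omega\le1$, let $u\to0$ to get $A_J^2\le9m\omega^2\le25m\ln(1+\omega^2)$. If $\omega>1$, take $u^2=2\ln(1+\omega)$. Then $u>1$ and $\ln(1+u\omega)\le\ln u+\ln(1+\omega)\le u^2$, so $A_J\le\frac72u\sqrt m$. This again gives $A_J^2\le25m\ln(1+\omega^2)$. Proposition 4.1 supplies the other term of the minimum. □

Define

$$\Phi=\sum_{i=1}^b\min\Big\{d,\frac N{1+(i-\sigma)_+}\Big\}. \tag{8}$$

**Proposition 4.3** (Converse for every fixed schedule). *For all $d,N\ge1$ and $1\le b\le s$, we have $A_{\rm fix}^2\lesssim\Phi$.*

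*Proof.* Put $\nu=N/n\ge1$ and $\Delta=(-\sigma)_+$. If $m\ge n/K^2$, then $2^s/\sqrt m\le2^\sigma K$. For such $m$, (5) gives a constant $C_1\ge1$ with

$$A_J^2\lesssim m\min\big\{b,\ \ln\big(1+b\,2^{2(\sigma+C_1K)/3}\big)\big\}. \tag{9}$$

Let $K_0=\max\{\nu,\Delta/(2C_1)\}$ and $K_r=2^rK_0$. Thus $K_0\asymp\nu+\Delta$. Let $J_0$ contain the ports probed between $1$ and $K_0$ times. For $r\ge1$, let $J_r$ contain those probed more than $K_{r-1}$ and at most $K_r$ times. Unprobed ports contribute nothing to $A$.

Suppose first that $K_0>\nu$. Then $\sigma+C_1K_0=-\Delta/2$, and (9) with $m=n$ gives

$$A_{J_0}^2\lesssim n\ln(1+b2^{-\Delta/3})\lesssim N\ln(1+b/K_0).$$

In this case omit $r=0$ from the sums below. If $K_0=\nu$, keep it and note that $K_0|J_0|\le N$. In both cases $\sum_rK_r|J_r|\le3N$.

Set $m_r=|J_r|+N/(4^rK_0)$. Then $m_r\ge n/K_r^2$ and $\sum_rK_rm_r\le5N$. By (9),

$$A_{J_r}^2\lesssim m_r\big(\min\{b,\sigma_+\}+\ln(1+b)+\min\{b,K_r\}\big).$$

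Cauchy–Schwarz now yields

$$\Big(\sum_rA_{J_r}\Big)^2\lesssim N\sum_{r\ge0}\frac{\min\{b,\sigma_+\}+\ln(1+b)+\min\{b,K_r\}}{K_r}.$$

We have $N/K_0\le n$ and $\ln(1+b)\le K_0\ln(1+b/K_0)$. Also $\sum_{r\ge0}\min\{1,x2^{-r}\}\lesssim\ln(1+x)$ for $x>0$. Therefore

$$A^2\lesssim n\min\{b,\sigma_+\}+N\ln\Big(1+\frac b{\nu+\Delta}\Big). \tag{10}$$

It remains to compare this with $\Phi$. The $i$th term of (8) equals $N/\max\{\nu,1+(i-\sigma)_+\}$, which is at least $N/(\nu+\Delta+i)$. Summing shows that $\Phi$ is at least half the second term of (10). If $\sigma>0$, the first $\min\{b,\lceil\sigma\rceil\}$ terms of (8) are each at least $n/2$. So $\Phi$ is also at least half the first term. □

## 5 Trading repeated probes for workspace

Several passes over the same integers can estimate their sum in little memory. The method is Chinese remaindering, used for threshold branching programs by Sinha and Thathachar [13]. We include the version we need.

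**Lemma 5.1** (Residue accumulation). *Fix $0<\epsilon<1$. There is a constant $C$ such that the following holds for $R\ge4$ and $w\ge C\log\log R$. A deterministic algorithm with a clock and at most $2^w$ states makes $O(1+(\log R)/w)$ passes over a list of integers with sum $X$. It outputs $\widehat X\in[-R,R]$, with $|\widehat X-X|\le\epsilon R$ whenever $|X|\le R$.*

*Proof.* Put $L=2^{w/4}$. Take distinct primes $q_1,\dots,q_r$ from $(L,2L]$, stopping when their product $\Pi$ first reaches $4R$. Then $r\le1+\log(4R)/\log L$ and $\Pi\le8LR$. For large $C$, Chebyshev's prime estimates supply enough primes, and $4r/L\le\epsilon$.

Choose integers $c_i$ with $\sum_ic_i/q_i=1/\Pi$. Pass $i$ computes $X\bmod q_i$. It rounds $c_iX/q_i\bmod1$ to a multiple of $1/\lceil L^2\rceil$ and adds the result to an accumulator modulo one. This uses at most $2L\lceil L^2\rceil\le2^w$ states.

The accumulator ends within $r/(2L^2)<1/4$ of $X/\Pi$ modulo one. If $|X|\le R$, then $|X/\Pi|\le1/4$. Multiplying the representative in $[-1/2,1/2)$ by $\Pi$ therefore estimates $X$ within $4rR/L\le\epsilon R$. Clip this estimate to $[-R,R]$. □

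Say that a controller *$\epsilon$-estimates* the sum $\Sigma$ of $m$ coordinates if its final state determines a number $\widehat\Sigma$ with

$$\mathbb P\{|\widehat\Sigma-\Sigma|>\epsilon\sqrt m\}\le\epsilon.$$

**Proposition 5.2** (Fixed estimator). *Fix $p,\epsilon,\gamma$. For large $m$ and $w\ge\gamma\log m$, a fixed controller with $w$ peak bits $\epsilon$-estimates the sum of $m$ coordinates using $O\big(m(1+(\frac12\log m-w)_+)\big)$ probes.*

*Proof.* We may assume $\gamma\le1/4$. Fix a small $\eta>0$, to be chosen in terms of $\epsilon$.

*One block.* Consider at most $k$ coordinates with sum $X$, where $k$ is large. Apply Lemma 5.1 with $R=\Lambda\sqrt k$, accuracy $\eta/(4\Lambda)$, and $\frac\gamma2\log k$ bits. Here $\Lambda\ge1$ is a large constant. Replace each access by a majority vote of $O(\log k)$ probes, with error at most $k^{-3}$. There are $O(1)$ passes, so the routine uses $O(k\log k)$ probes and at most $k^\gamma$ states.

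Round its output to the nearest multiple $\widehat X$ of $\eta\sqrt k$. The error is at most $\frac34\eta\sqrt k$ unless $|X|>R$ or a vote fails. The first event contributes at most $9\,\mathbb EX^4/R^2\le27k/\Lambda^2$ to the mean squared error. Failed votes contribute a further $o(k)$. For large $\Lambda$ and $k$, therefore,

$$\mathbb E(\widehat X-X)^2\le\eta^2k. \tag{11}$$

Put $\Delta=(\frac12\log m-w)_+$. If $\Delta\ge\frac18\log m$, use this routine with $k=m$ and apply Markov's inequality.

*Many blocks.* Otherwise take $k=\lceil C2^{4\Delta}\rceil\le m$, with $C$ a large constant. Split the coordinates into at most $2m/k$ blocks of size at most $k$. Let $T$ be the sum of their estimates. Independence and (11) give

$$\mathbb E(T-\mathbb ET-\Sigma)^2\le2\eta^2m,\qquad\operatorname{Var}T\le4m.$$

Process the blocks in turn, keeping the integer $T/(\eta\sqrt k)$ modulo $\lceil2\eta^{-2}\sqrt{m/k}\rceil$. This residue determines $T$ whenever $|T-\mathbb ET|<\sqrt m/\eta$, which fails with probability at most $4\eta^2$. Output the recovered value of $T-\mathbb ET$. For small $\eta$ this is an $\epsilon$-estimate.

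The number of states is

$$O(\sqrt{m/k})\cdot k^{1/4}=O(C^{-1/4})\sqrt m\,2^{-\Delta}\le2^w$$

for large $C$. The number of probes is $O(m\log k)=O(m(1+\Delta))$. □

## 6 Adaptive removal of noise at constant cost

Lemma 5.1 needs every pass to see the same integers. The fixed controller ensures this by making each coordinate reliable, which is expensive. An adaptive controller can instead make a *rounded block sum* reliable. It rereads a block only when the current estimate is near a rounding boundary.

Rounding at a random offset to make answers repeatable goes back to Saks and Zhou [12] and is central to replicable learning [9]. Spending extra samples only near a random threshold appears in [8]. Raising confidence from level to level at summable cost is the idea of the noisy OR tournament [6]. The following combination has a cost per coordinate that does not grow with the confidence.

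**Lemma 6.1** (Repeatable rounded sums). *Fix $p$ and $\eta>0$. There are constants $m_0,C_0$ with the following property. Put $m_{i+1}=m_i^{10}$ and let $m=m_i$ for some $i$. There are random offsets $\mathbf u$, integer-valued functions $F_{\mathbf u}$ on $\{-1,1\}^m$, and an adaptive procedure with read-only access to $\mathbf u$, such that for every mechanism $\theta$:*

*(a) $\mathbb E_{\mathbf u}F_{\mathbf u}(\theta)=\sum_j\theta_j$ and $\operatorname{Var}_{\mathbf u}F_{\mathbf u}(\theta)\le\eta^2m$.*

*(b) For every $\mathbf u$, the procedure returns $F_{\mathbf u}(\theta)$ except with probability at most $2^{-m^{1/10}}$.*

*(c) The procedure always makes at most $C_0m^{11/10}$ probes. It makes at most $C_0m$ on average over $\mathbf u$ and the noise.*

*(d) It uses $O(\log m)$ bits and no external clock.*

*Proof.* Take $m_0$ large. For a block of size $m_0$, let $F$ be the exact sum. A constant number of probes per coordinate gives (b).

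A block of size $k^{10}$, where $k=m_i$, consists of $k^9$ children of size $k$ with independent offsets. Let $G$ be the sum of their $F$-values. Put $g=k^4$, draw a new offset $u$ uniformly from $\{0,\dots,g-1\}$, and define

$$F=g\Big\lfloor\frac{G+u}g\Big\rfloor.$$

Given $G$, this has mean $G$ and variance at most $g^2/4$. The variance per coordinate thus grows by at most $k^{-2}/4$ at this level. The sum over all levels is at most $m_0^{-2}\le\eta^2$, proving (a).

The procedure for this block has three steps.

1. Run the procedure once on each child. Let $\widehat G$ be the sum of the answers.
2. If $\lfloor(\widehat G+u-4k^2)/g\rfloor=\lfloor(\widehat G+u+4k^2)/g\rfloor$, return $g$ times this common value.
3. Otherwise evaluate $F$ directly from its definition, depth first. Read each coordinate by a majority of $O(k)$ fresh probes, enough that all $k^{10}$ votes are correct except with probability $4^{-k}$.

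Each rounding moves a value by less than $g$. By induction, all true values and all returned values for a block of size $m$ have magnitude at most $m(1+\sum_im_i^{-6})\le2m$. A wrong child therefore changes $\widehat G$ by at most $4k$.

For fixed $\theta$ and $\mathbf u$, the children err independently. For large $m_0$, the probability that at least $k$ of them err is at most

$$\big(k^9\,2^{-k^{1/10}}\big)^k\le4^{-k}.$$

Outside this event $|\widehat G-G|<4k^2$, so an answer given in step 2 is correct. The total error is at most $2\cdot4^{-k}\le2^{-k}$, proving (b).

The offset $u$ is independent of $\widehat G$. Step 3 is therefore reached with probability $8k^2/g=8k^{-2}$. This level adds $O(1/k)$ expected probes per coordinate, and $O(k)$ in the worst case. Since $\sum_i1/m_i$ converges and the $m_i$ grow at least geometrically, (c) follows.

Finally, the procedure stores a child index, a partial sum and a mode flag at each level, together with the counters for one vote. This takes $O(\sum_{l\le i}\log m_l)=O(\log m)$ bits, proving (d). □

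The running time of this procedure is random, so the clock no longer tells the controller which port it has reached. Storing the full position would cost too much memory. The next proof restores synchronization at regular intervals.

**Proposition 6.2** (Adaptive estimator). *Fix $p,\epsilon$. There is a constant $C$ such that, for large $D$ and $w\ge C\log\log D$, an adaptive controller with $w$ peak bits $\epsilon$-estimates the sum of $D$ coordinates using $O(D(1+(\log D)/w))$ probes.*

*Proof.* Fix a small $\eta$. Let $m$ be the least size in Lemma 6.1 with $m^{1/10}\ge3\log D$. For large $D$ we have $m\le(3\log D)^{100}$.

Divide the coordinates into blocks of size $m$, and group these into batches of $m$ blocks. Ignore the fewer than $m^2$ remaining coordinates. Give the blocks independent offsets, and use the same offsets in every pass. If $X$ is the sum of the block values $F$, then

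$$\mathbb E(X-\Sigma)^2\le\eta^2D+m^2\le2\eta^2D,\qquad \mathbb EX^2\le 4D.$$

Apply Lemma 5.1 to the list of block values, with $R=\sqrt D/\eta$, accuracy $\eta^2$, and $w/2$ bits. Obtain each value by the procedure of Lemma 6.1.

In each pass, allot each batch a fixed slot of $(C_0+1)m^2$ steps. The clock identifies the pass and the batch. The state holds the block index within the batch and the procedure's workspace. These need $O(\log m)\le w/2$ bits. If the batch finishes early, the controller ignores the remaining readings. If it overruns, the controller abandons it.

Fix the mechanism, a pass and a batch. The $m$ untruncated running times are independent over the offsets and noise. By (c) and Hoeffding's inequality, the batch overruns with probability at most

$$\exp\big(-2m^{4/5}/C_0^2\big)\le D^{-3}.$$

By (b), each block evaluation is wrong with probability at most $D^{-3}$. There are $O(D\log D)$ slots and evaluations in all. With probability $1-o(1)$, every pass therefore sees the correct list.

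Also $|X|\le R$ except with probability $4\eta^2$. On these events the output is within $\eta\sqrt D$ of $X$. For small $\eta$ it is an $\epsilon$-estimate of $\Sigma$. Finally, fix offsets for which the failure probability is at most its average, and write them into the tables. Each pass takes $O(D)$ steps. □

## 7 An unbounded adaptive gain for majority

A controller *computes majority with error $\epsilon$* if its terminal sign equals the sign of $\Sigma=\sum_j\Theta_j$ with probability at least $1-\epsilon$. The probability includes the uniform mechanism, and ties count as positive.

For $\epsilon\le1/10$ and large $d$, Cauchy–Schwarz gives

$$\mathbb E[Z\Sigma]\ge\mathbb E|\Sigma|-2\sqrt{\epsilon d}\ge\sqrt d/10, \tag{12}$$

because $\mathbb E|\Sigma|\sim\sqrt{2d/\pi}$.

**Theorem 7.1** (Probes and memory for noisy majority). *Fix $0<p<1/2$, $0<\epsilon\le1/10$ and $\gamma>0$. For large $d$ and $s\ge\gamma\log d$, the least numbers of probes that compute majority with error $\epsilon$ are*

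$$\boxed{N_{\rm ad}=\Theta(d),\qquad N_{\rm fix}=\Theta\Big(d\big(1+(\tfrac12\log d-s)_+\big)\Big).}$$

*The lower bounds hold for every $s\ge1$. Moreover, there is a constant $C$ such that $N_{\rm ad}=O(d(1+(\log d)/s))$ whenever $s\ge C\log\log d$.*

*Proof.* The sign of an $\epsilon'$-estimate is wrong with probability at most

$$\epsilon'+\mathbb P\{|\Sigma|\le\epsilon'\sqrt d\}\le2\epsilon'+o(1).$$

Propositions 5.2 and 6.2 with $\epsilon'=\epsilon/3$ give all the upper bounds.

For the lower bounds, use the terminal sign as the answer to every coordinate query. By (12), $A\ge\sqrt d/10$ with $b=1$. Proposition 4.1 gives $N\gtrsim d$, and hence $\sigma\le s-\frac12\log d+O(1)$. For a fixed controller, Proposition 4.3 gives $d\lesssim N/(1+(1-\sigma)_+)$, which is the stated bound. □

For example, with $s=\lceil\frac14\log d\rceil$, adaptive controllers need $\Theta(d)$ probes and fixed controllers need $\Theta(d\log d)$. The separation becomes polynomial under the clock-inclusive state count of [14, Section 11.4].

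**Corollary 7.2** (Tagged states at a linear probe budget). *Fix $p,\epsilon,\gamma$ as above and a sufficiently large constant $\nu$. Among controllers that compute majority with error $\epsilon$ using at most $\nu d$ probes, the least number of tagged states is $\Theta(d^{3/2})$ for fixed schedules. For adaptive schedules it is $O(d^{1+\gamma})$.*

*Proof.* The upper bounds follow from Theorem 7.1 with $s=\lceil\frac12\log d\rceil$ and $s=\lceil\gamma\log d\rceil$.

For the lower bound, take $K=800\nu$. At most $d/800$ ports are probed more than $K$ times. By Proposition 4.1 they contribute at most $\sqrt d/20$ to $A$. By (12), the remaining ports contribute at least $\sqrt d/20$. Equation (4) then forces $\Omega(d^{3/2})$ tagged states. □

## 8 The joint frontier

**Theorem 8.1** (Probes, peak bits and terminal bits). *Fix $0<p<1/2$ and $\gamma>0$. Let $d,N\ge1$ and $n=\min(d,N)$. Suppose $1\le b\le\min(s,n)$ and $s\ge\gamma\log n$. Then*

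$$\boxed{A_{\rm ad}^2\asymp nb,\qquad A_{\rm fix}^2\asymp\sum_{i=1}^b\min\Big\{d,\ \frac N{1+(i+\frac12\log n-s)_+}\Big\}.}$$

*The constants depend only on $p$ and $\gamma$. The upper bounds on the scores do not need $s\ge\gamma\log n$.*

*Proof.* Propositions 4.1 and 4.3 give the upper bounds. Both right-hand sides are at most $nb\le n^2$. For bounded $n$, a single probe therefore suffices, since it has score $1-2p$. Assume that $n$ is large, and put $b'=\lceil b/2\rceil$.

Suppose $b\ge\sqrt n$. Form $b'$ blocks of $\lfloor n/b'\rfloor$ coordinates. Read each coordinate once, count each block exactly, and retain the majority of its readings. This takes at most $b'-1+\log(n+1)\le s$ bits. Use each retained sign as the prediction throughout its block. The score is of order $b'\sqrt{n/b'}\asymp\sqrt{nb}$, which proves both lower bounds.

Now suppose $b<\sqrt n$. Set $c_i=1$ in the adaptive case and $c_i=1+(i-\sigma)_+$ in the fixed case. Define

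$$v_i=\min\{n,N/c_i\},\qquad V=\sum_{i\le b'}v_i,\qquad m_i=\Big\lfloor\frac{v_i^2}{C_2V}\Big\rfloor,$$

where $C_2\ge1$ is a large constant. The $v_i$ are nonincreasing, so $V$ is at least half the claimed expression for $A^2$.

Since $i\le s$, we have $c_i\le1+\log n$. Hence $v_i^2/V\ge\sqrt n/(1+\log n)^2$, and all the $m_i$ are large. Also

$$\sum_{i\le b'}m_i\le n,\qquad\sum_{i\le b'}C_2c_im_i\le\sum_{i\le b'}\frac{Nv_i}V=N.$$

Take disjoint blocks of sizes $m_1,\dots,m_{b'}$ and process them in order. For each block, compute its majority with error $1/10$ and retain the sign. While block $i$ is processed, the free workspace is $w_i=s-i+1\ge s/2$. It satisfies

$$w_i\ge\tfrac\gamma2\log m_i,\qquad\big(\tfrac12\log m_i-w_i\big)_+\le(i-\sigma)_+.$$

By Theorem 7.1, block $i$ needs at most $C_2c_im_i$ probes if $C_2$ is large enough. The total fits the budget. By (12), the score is at least

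$$\frac1{10}\sum_{i\le b'}\sqrt{m_i}\gtrsim\sum_{i\le b'}\frac{v_i}{\sqrt V}=\sqrt V.\qquad\square$$

The $i$th term of the formula has a direct meaning. It is the number of coordinates that the probe budget could cover with the workspace left after storing $i$ bits.

| Peak bits $s$ | Order of $A_{\rm fix}^2$ | Order of $A_{\rm ad}^2$ |
|---|---|---|
| At least $b+\frac12\log d$ | $db$ | $db$ |
| $\frac12\log d+O(1)$ | $d\log(1+b)$ | $db$ |
| $\gamma\log d$, with fixed $0<\gamma<\frac12$ | $db/\log d$ | $db$ |

Table 2: Theorem 8.1 at $N=d$, for $1\le b\le\min(s,d)$.

## 9 The leading constant with one reading per port

Theorem 9.1 of [14] concerns three ports, each read once in a fixed order. In a low-rate range, its large-dimensional counterpart has an exact first-order answer.

**Theorem 9.1** (Streaming penalty with its constant). *Fix $0\le p<1/2$, and require each of the $d$ ports to be probed exactly once in a fixed order. Let $b\le s$ and $b_*=\min\{b,s-\frac12\log d\}$. If $d\to\infty$, $b_*/\log\log d\to\infty$ and $b_*/d\to0$, then the optimal risk $\mathcal R$ satisfies*

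$$\frac12-\mathcal R=(1+o(1))(1-2p)\sqrt{\frac{b_*\ln2}{2d}}.$$

*Proof.* The readings $Y$ are uniform, and $A=(1-2p)A'$ with $A'=\mathbb E\langle h(Z),Y\rangle$. We show that the optimal $A'$ is asymptotic to $\sqrt{2db_*\ln2}$.

For the converse, tilt $Y$ directly as in (6). Lemma 3.1 with $\beta=\tanh\lambda\le\lambda$ gives

$$\lambda A'\le\frac{d\lambda^2}2+\min\Big\{b\ln2,\ 3\ln\big(1+4\lambda(\ell d2^s)^{1/3}\big)\Big\}.$$

Take $\lambda=\sqrt{2b_*\ln2/d}$. If $b_*=b$, use the first term of the minimum. Otherwise $s=b_*+\frac12\log d$ and $\ell\le2s$. The second term is then

$$b_*\ln2+O(\log b_*+\log\log d)=(1+o(1))b_*\ln2.$$

Both cases give the required bound.

For the construction, fix $k=2^r$, a Hadamard matrix of order $k$, and a large constant $\Lambda$. Form $q=\lfloor(b_*-C)/r\rfloor$ groups, where $C=C(k,\Lambda)$ is chosen below. Each group has $k$ consecutive blocks of $m=\lfloor d/(qk)\rfloor$ readings. Note that $m\to\infty$.

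Count each block modulo $2\lceil\Lambda\sqrt m\rceil+1$. Store the centered residue, rounded to a multiple of $\sqrt m/\Lambda$. At the end of a group, keep only the index of a Hadamard row having the largest inner product with the $k$ stored values. The decoder assigns that row's entries to the blocks.

The workspace is at most $\frac12\log d+C$ bits for a suitable $C$. The indices take $qr\le b_*-C$ bits. Both memory limits hold.

Except with probability $k/\Lambda^2$, every centered residue in a group equals the true block sum. The chosen row is then within $k\sqrt m/\Lambda$ of the best row. By Cauchy–Schwarz, the exceptional event costs $O_k(\sqrt m/\Lambda)$ in expectation.

The true inner products, divided by $\sqrt{km}$, converge to $k$ independent standard normals and have bounded second moments. The expected maximum of $k$ such normals is $(1-o(1))\sqrt{2\ln k}$ as $k\to\infty$. Let $d$, then $\Lambda$, then $k$ tend to infinity. The total score is

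$$A'=(1-o(1))\,q\sqrt{km}\sqrt{2r\ln2}=(1-o(1))\sqrt{2db_*\ln2}.\qquad\square$$

## 10 Interpretation, scope, and open questions

**Interpretation.** Once memory is limited, adaptive probing can save more than a constant factor. The saving comes from making a computation repeatable. A controller that can reproduce its rounded sums can recompute them instead of storing them. Section 4 shows that no fixed schedule achieves the same effect at the same cost.

**Scope.** Theorem 8.1 determines the advantage over guessing up to constants. It does not give the exact risk, and it says little about that risk when $b$ is proportional to $d$. Positive noise is essential to the fixed-schedule converse: at $p=0$, Lemma 5.1 approximates majority with $O(d)$ fixed reads and $\gamma\log d$ bits. The adaptive offsets are fixed by averaging. Description length and the cost of evaluating a table are not optimized.

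**Open questions.** For $s=o(\log n)$ the converses remain valid, but we do not have matching constructions. In particular, we do not know whether $O(d)$ adaptive probes can approximate majority with $o(\log d)$ bits. The leading constants in Theorem 7.1, and their dependence on $p$ near $0$ and $1/2$, also remain open.

## References

[1] Andris Ambainis, Debbie Leung, Laura Mančinska, and Maris Ozols. Quantum random access codes with shared randomness, 2009. arXiv:0810.2937.

[2] Mark Braverman, Sumegha Garg, Qian Li, Shuo Wang, David P. Woodruff, and Jiapeng Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024. arXiv:2403.20283.

[3] Mark Braverman, Sumegha Garg, and David P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[4] Mark Braverman, Sumegha Garg, and Or Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021. ECCC TR21-083.

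[5] Gil Cohen, Anat Ganor, and Ran Raz. Two sides of the coin problem. In *APPROX/RANDOM*, pages 618–629, 2014.

[6] Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[7] Yuzhou Gu, Xin Li, and Yinzhan Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold, 2025. arXiv:2502.04632.

[8] Max Hopkins, Russell Impagliazzo, Daniel Kane, Sihan Liu, and Christopher Ye. Replicability in high dimensional statistics, 2024. arXiv:2406.02628.

[9] Russell Impagliazzo, Rex Lei, Toniann Pitassi, and Jessica Sorrell. Reproducibility in learning. In *STOC*, 2022.

[10] Alon Kipnis, Stefano Rini, and Andrea J. Goldsmith. Indirect rate-distortion function of a binary i.i.d source, 2015. arXiv:1505.04875.

[11] Rüdiger Reischuk and Bernd Schmeltz. Reliable computation with noisy circuits and decision trees: A general $n\log n$ lower bound. In *FOCS*, 1991.

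[12] Michael Saks and Shiyu Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2):376–403, 1999.

[13] Rakesh K. Sinha and Jayram S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55(3):373–384, 1997.

[14] Brian Theory. Memory–prediction tradeoffs for a shared binary mechanism: Noisy random access, adaptive sampling, and executable state costs. Research draft, version 3.0, 13 November 2026.

[15] Zeyu Wu, Zihao Wang, and Minghua Deng. The cost of working memory in streaming mean estimation, 2026. arXiv:2610.39540.
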